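\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{applem}{Lemma}
\renewcommand{\theapplem}{A\arabic{applem}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{The cost of marginal standardization\\ in the two-stage spatial sign correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-stage spatial sign correlation divides each margin by a scale estimate before computing spatial signs. D\"urre and Vogel (2016) proved that, at a fixed elliptical distribution, this step is asymptotically free of cost. We determine how far their result can be made uniform in the radial part of the distribution. Suppose that the center is known, the radii are arbitrary, and the scale estimator is a function of the absolute deviations that resists $(n-k)/2$ outliers. For fixed $k$, the minimax asymptotic variance is then exactly $1+\sec^k(\pi/(2k))$, compared with $2$ for known scales. At the maximal breakdown point it is infinite for odd $n$ and $3$ for even $n$. A uniform version of the limit theorem is attainable if and only if $k\to\infty$. For iid data with unknown center, we give a sequence of elliptical densities along which the estimator based on $Q_n$ and the spatial median has a limit law with infinite variance. Finally, no marginal scale functional keeps the breakdown point of the correlation away from zero over all elliptical distributions. At the $t_\nu$ distribution with known center, the best possible value is asymptotic to $\nu\log(1/\nu)$ as $\nu\to0$.
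\end{abstract}

\noindent\emph{Keywords:} breakdown point, minimax variance, scale estimator, spatial sign correlation

\noindent\emph{MSC:} 62H20, 62G35, 62C20

\section{Introduction}

Write $s(z)=z/|z|$ for the spatial sign of $z\in\R^2\setminus\{0\}$, and put $s(0)=0$. The spatial sign covariance matrix (SSCM) of observations $Z_i=(X_i,Y_i)^T$, $i=1,\dots,n$, about the origin is $n^{-1}\sum_i s(Z_i)s(Z_i)^T$. We consider the model
\begin{equation}\label{eq:model}
 Z_i=R_iV^{1/2}U_i,\qquad i=1,\dots,n,
\end{equation}
where $V$ is positive definite, the $U_i$ are independent and uniform on the unit circle, and $R=(R_1,\dots,R_n)$ is a vector of positive radii, independent of the $U_i$. Independent, identically distributed radii give a sample from an elliptical distribution. The parameter of interest is the generalized correlation coefficient $\rho=v_{12}/\sqrt{v_{11}v_{22}}$.

The expected SSCM is $V^{1/2}/\operatorname{tr}V^{1/2}$, so $\rho$ is the correlation coefficient of its square. For a matrix $S$ of trace one, this coefficient is
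\begin{equation}\label{eq:gamma}
 \gamma(S)=\frac{s_{12}}{\sqrt{(s_{11}^2+s_{12}^2)(s_{22}^2+s_{12}^2)}},
\end{equation}
the cosine of the angle between the columns of $S$. Applying $\gamma$ to the SSCM gives the \emph{spatial sign correlation} of D\"urre, Vogel and Fried (2015).

Let $S_n(t)$ be the SSCM of the points $(X_i,e^tY_i)^T$, and let $\hat\rho_n(t)=\gamma(S_n(t))$. If $v_{11}=v_{22}$, the paper just cited shows that $\sqrt n\{\hat\rho_n(t)-\rho\}$ is asymptotically normal with mean zero and variance
\begin{equation}\label{eq:v}
 v(\rho,t)=(1-\rho^2)^2+(1-\rho^2)^{3/2}\cosh t .
\end{equation}
The \emph{two-stage spatial sign correlation} tries to reach the minimum at $t=0$ by applying a scale estimator $\sigma_n$ to each margin:
\[
 \hat\rho_{\sigma,n}=\hat\rho_n(\hat t\,),\qquad
 \hat t=\log\sigma_n(X_1,\dots,X_n)-\log\sigma_n(Y_1,\dots,Y_n).
\]
It is invariant under rescaling of the margins, so we take $v_{11}=v_{22}=1$ throughout. D\"urre and Vogel (2016) proved that
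\begin{equation}\label{eq:DV}
 \sqrt n(\hat\rho_{\sigma,n}-\rho)\xrightarrow{d}N(0,v(\rho,0))
\end{equation}
at a fixed elliptical distribution, for root-$n$ consistent scale and location estimators and under mild regularity conditions. The limit involves neither the scale estimator nor the law of the radii, and they base tests and confidence intervals on this fact.

With known scales much more is true: the law of $\hat\rho_n(0)$ does not depend on the radii for any $n$. The simulations of D\"urre and Vogel suggest that this property essentially survives the standardization. We ask whether \eqref{eq:DV} can be improved accordingly, that is, whether it can hold uniformly in the radii.

The answer depends on the breakdown point of the scale estimator. An \emph{absolute scale estimator} is a measurable, permutation invariant map $\sigma_n:(0,\infty)^n\to(0,\infty)$ with $\sigma_n(\lambda x)=\lambda\sigma_n(x)$ for $\lambda>0$, applied to the absolute values of the observations. It is \emph{monotone} if it is nondecreasing in every argument. It \emph{resists $m$ outliers} if, for every $x$, it stays bounded away from $0$ and $\infty$ when at most $m$ entries of $x$ are replaced arbitrarily. Equivariance forces $2m<n$; see Davies and Gather (2005) for bounds of this kind. The number $k=n-2m$ measures the distance from the maximal breakdown point, at which $k=1$ for odd $n$ and $k=2$ for even $n$.

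\begin{remark}\mbox{}
\begin{enumerate}[(I)]
\item The center is treated as known unless we say otherwise. This isolates the effect of the scales. The effect of estimating the location was studied by D\"urre, Vogel and Tyler (2014).
\item Arbitrary radii cover, for example, heteroscedastic normal data. This is the natural model for procedures that use only directions, such as the shape estimator of Tyler (1987). Archakov (2026) gives correlation estimators whose finite-sample law is the same throughout the elliptical family, under the assumption of equal marginal scales. We are not aware of earlier uniform results or lower bounds for the two-stage estimator. Its multivariate extension (D\"urre, Fried and Vogel, 2017) is not considered here.
\item Three ingredients are borrowed. Averaging over an almost invariant prior is a classical minimax device (Girshick and Savage, 1951). Making two contaminated distributions coincide goes back to Huber (1964); see also Donoho and Liu (1988) and He and Simpson (1993). Geometric means of Cauchy variables and their moments appear in Li, Hastie and Church (2007).
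\end{enumerate}
\end{remark}

Section 2 gives the exact trade-off between $k$ and the worst-case variance (Theorem~\ref{th:1}), and iid examples for the customary scale estimators (Theorem~\ref{th:2}). Section 3 bounds the robustness that any marginal standardization can achieve (Theorem~\ref{th:3}). The Appendix contains the proofs.

\section{Asymptotic results}

For a sequence $\sigma=(\sigma_n)$ of scale estimators, define the worst-case asymptotic variance
\[
 \V(\sigma,\rho)=\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\sup_R
 E\min\{n(\hat\rho_{\sigma,n}-\rho)^2,\Lambda\},
\]
where the supremum is over all radii in \eqref{eq:model}. Because of the truncation, events of vanishing probability do not contribute. If \eqref{eq:DV} holds uniformly in $R$, then $\V(\sigma,\rho)=v(\rho,0)$. Put $v_1(\rho)=\infty$ and
\[
 v_k(\rho)=(1-\rho^2)^2+(1-\rho^2)^{3/2}
 \left\{\frac{\cos(k^{-1}\arcsin\rho)}{\cos(\pi/(2k))}\right\}^k,\qquad k\ge2 .
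\]

\begin{theorem}\label{th:1}
Assume model \eqref{eq:model} with known center. Fix $k\ge1$, and let $n$ run through an infinite set of integers of the form $k+2m$. Consider sequences $\sigma$ of absolute scale estimators such that $\sigma_n$ resists $m=(n-k)/2$ outliers.
\begin{enumerate}[(I)]
\item Every such sequence satisfies $\V(\sigma,0)\ge v_k(0)$.
\item If the $\sigma_n$ are monotone, then $\V(\sigma,\rho)\ge v_k(\rho)$ for all $\rho\in(-1,1)$.
\item There is a monotone sequence with $\V(\sigma,\rho)=v_k(\rho)$ for all $\rho\in(-1,1)$.
\end{enumerate}
In particular, with $\sec(\pi/2)=\infty$,
\[
 \inf_\sigma\sup_\rho\V(\sigma,\rho)=1+\sec^k\!\Big(\frac{\pi}{2k}\Big).
\]
\end{theorem}

Part (I) assumes no continuity, monotonicity or consistency of the scale estimator. Some values of the minimax variance are
\[
\begin{array}{c|cccccc}
 k&1&2&3&4&10&\to\infty\\\hline
 v_k(0)&\infty&3&2.540&2.373&2.132&\to2
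\end{array}
\]
and $v_2(\rho)=2(1-\rho^2)^2+(1-\rho^2)^{3/2}$.

The least favorable samples have $m$ very small radii, $m$ very large ones and $k$ in between. A resistant estimator has to follow the $k$ middle observations as they move from one group to the other. The error $\hat t$ therefore inherits the noise of these $k$ observations, however large $n$ is.

The estimator in (III) is a heavily smoothed version of the \emph{trimmed geometric mean}
\begin{equation}\label{eq:tgm}
 \sigma_n(x)=\Big(\prod_{j=m+1}^{n-m}x_{(j)}\Big)^{1/(n-2m)},
\end{equation}
where $x_{(1)}\le\dots\le x_{(n)}$. Its purpose is to show that the bound is sharp. For growing $k$, no smoothing is needed.

\begin{corollary}\label{cor:1}
Assume model \eqref{eq:model} with known center, and let $0\le m_n<n/2$ be integers. There are absolute scale estimators that resist $m_n$ outliers and for which, at every $\rho$, the convergence \eqref{eq:DV} is uniform in $R$, if and only if $n-2m_n\to\infty$. In that case \eqref{eq:tgm} has this property.
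\end{corollary}

Thus uniformity is compatible with an asymptotic breakdown point of $1/2$, but not with the maximal finite-sample breakdown point.

The least favorable radii above are not identically distributed. The next result shows that the customary scale estimators behave as in the case $k=1$ even for iid data. Let $t_\nu(V)$ be the bivariate $t$ distribution, scaled so that $P(R_i>x)=(1+x^2)^{-\nu/2}$. The $Q_n$ estimator of Rousseeuw and Croux (1993) is a constant times the $\binom h2$th smallest pairwise distance, where $h=\lfloor n/2\rfloor+1$. From now on, $W$ has the law of $\log|X_1/Y_1|$, and $N$ is a standard normal variable independent of everything else.

\begin{theorem}\label{th:2}
Fix $\rho\in(-1,1)$ and consider either of the following situations.
\begin{enumerate}[(I)]
\item The center is known, each $\sigma_n$ is a monotone, Lipschitz continuous absolute scale estimator, and $F_n=t_{\nu_n}(V)$.
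\item The scales are estimated by $Q_n$, the standardized data are centered at their spatial median, and $F_n=\frac14N_2(0,V)+\frac34t_{\nu_n}(V)$.
\end{enumerate}
Then $\nu_n\to0$ can be chosen such that, for iid samples of size $n$ from $F_n$,
\[
 \sqrt n(\hat\rho_{\sigma,n}-\rho)\xrightarrow{d}v(\rho,W)^{1/2}N .
\]
The limit has infinite variance.
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}[(I)]
\item The Lipschitz constant may depend on $n$. Part (I) covers the median absolute deviation about the center, the root mean square, the mean absolute deviation, and trimmed versions of the last two. Part (II) is the implementation used in the simulations of D\"urre and Vogel (2016).
\item Each $F_n$ is elliptical with a smooth, bounded density. There is no conflict with \eqref{eq:DV}, which concerns a fixed distribution.
\item At $\rho=0$, the variable $1/\cosh W$ is distributed as the sine of a uniform angle in $(0,\pi/2)$. Along $F_n$, the rejection probability of the nominal $5\%$ test of $\rho=0$, with or without the variance-stabilizing transformation, therefore tends to
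\[
 \frac4\pi\int_0^{\pi/2}\Phi\Big(-1.96\sqrt{\tfrac{2\sin x}{1+\sin x}}\Big)\,dx\approx0.135 .
\]
\end{enumerate}
\end{remark}

\section{Breakdown point}

Corollary~\ref{cor:1} shows that a good choice of scale estimator restores uniformity for clean data. Under contamination no choice does.

A \emph{scale functional} is any positive, finite, scale equivariant functional $\sigma$ of a univariate distribution other than the point mass at zero. Let $\rho_\sigma$ be the corresponding population version of $\hat\rho_{\sigma,n}$. Let $F$ be a centered elliptical distribution with a density and with $\rho\in(0,1)$. As in Cap\'era\`a and Garralda Guillem (1997) and Raymaekers and Rousseeuw (2021), who consider perfect correlation, we speak of breakdown when the sign of the correlation is lost. It is convenient to use odds:
\[
 \delta^*(\sigma,F)=\inf\Big\{\delta\ge0:\ \rho_\sigma\Big(\frac{F+\delta H}{1+\delta}\Big)\le0
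 \text{ for some distribution }H\Big\}.
\]
The breakdown point is $\delta^*/(1+\delta^*)$. For $(X,Y)\sim F$, put
\[
 d(t)=d_{TV}\big(\mathcal L(X),\mathcal L(e^tX)\big),\qquad
 b(t)=\frac{\rho}{\cosh t+\sqrt{1-\rho^2}},
\]
where $d_{TV}$ is the total variation distance. With known scales the breakdown odds equal $b(0)$ for every such $F$.

\begin{theorem}\label{th:3}
Let $F$ be as above, with known center.
\begin{enumerate}[(I)]
\item With the supremum taken over all scale functionals,
\[
 \inf_{t\ge0}\max\{d(t),b(t)\}\ \le\ \sup_\sigma\delta^*(\sigma,F)\ \le\ \inf_{t\ge0}\{d(t)+b(t)\}.
\]
\item For fixed $\rho$, $\ \sup_\sigma\delta^*(\sigma,t_\nu(V))\sim\nu\log(1/\nu)$ as $\nu\to0$.
\item For every $\varepsilon>0$ there are $\nu>0$, $\delta\le\varepsilon$ and $H$ such that $\rho_\sigma\big((t_\nu(V)+\delta H)/(1+\delta)\big)<-1+\varepsilon$ for all scale functionals $\sigma$.
\end{enumerate}
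The upper bounds in (I) and (II), and statement (III), remain true if the center is estimated by any functional that returns the center of a centrally symmetric distribution.
\end{theorem}

The two sides of (I) differ by a factor of at most two. The upper bound holds even if $\sigma$ is tailored to $F$.

\begin{remark}
These obstructions arise because each margin is processed separately. Suppose that the center is known and that $\hat t$ is replaced by the median of the values $\log|X_i/Y_i|$. The estimator is then a function of the directions alone, so its law is free of the radii for every $n$. It satisfies \eqref{eq:DV} by Lemma~\ref{lem:1}. Under contamination with odds $\delta<1$, the population median of $\log|X/Y|$ stays in $[-q_\delta,q_\delta]$, where $P(|W|\le q_\delta)=\delta$. Hence no breakdown occurs while $\delta<b(q_\delta)$, a condition that depends only on $\rho$.
\end{remark}

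\section{Conclusion}

Marginal standardization is free at a fixed elliptical distribution, but not uniformly over the radii. For known center and absolute scale estimators, Theorem~\ref{th:1} gives its exact price in variance as a function of the number of outliers resisted. The trimmed geometric mean with $n-2m\to\infty$ removes this price. The loss of robustness in Theorem~\ref{th:3} cannot be removed by any marginal scale functional, but standardizing by the median ratio of the coordinates avoids both problems. We have not determined whether the bound of Theorem~\ref{th:1} persists for $k\ge2$, or for general estimators with $k=1$, when the radii are required to be iid.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $W_i=\log|X_i/Y_i|$ and $\eta_i=\operatorname{sgn}(X_iY_i)$. Both are functions of $U_i$. With $a_i(t)=\{1+e^{2(t-W_i)}\}^{-1}$, the entries of $S_n(t)$ are
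\begin{equation}\label{eq:entries}
 s_{11}=1-s_{22}=\frac1n\sum_ia_i(t),\qquad
 s_{12}=\frac1n\sum_i\eta_i\sqrt{a_i(t)\{1-a_i(t)\}} .
\end{equation}
The process $G_n(t)=\sqrt n\{\hat\rho_n(t)-\rho\}$ thus depends only on the $U_i$.

Let $S(t)=ES_n(t)$. The identity $V^{1/2}\operatorname{tr}V^{1/2}=V+\sqrt{\det V}\,I$ for $2\times2$ matrices, applied to the shape matrix of $(X_i,e^tY_i)$, gives
\begin{equation}\label{eq:pop}
 S(t)_{11}=\frac{e^{-t}+\sqrt{1-\rho^2}}{2(\cosh t+\sqrt{1-\rho^2})},\qquad
 2S(t)_{12}=b(t),\qquad \gamma(S(t))=\rho .
\end{equation}

The ratio $X_i/Y_i$ is Cauchy with location $\rho$ and scale $\sqrt{1-\rho^2}$. Hence $W$ is symmetric, and its density is bounded above and below by multiples of $e^{-|w|}$. The Poisson formula for the harmonic function $\operatorname{Re}(-iz)^\lambda$ on the upper half-plane yields
\[
 \varphi(\lambda):=Ee^{\lambda W}=\frac{\cos(\lambda\arcsin\rho)}{\cos(\lambda\pi/2)},\qquad|\lambda|<1,
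\]
while $\varphi(1)=\infty$. Consequently, with $\bar W=(W_1+\dots+W_k)/k$,
\begin{equation}\label{eq:vk}
 v_k(\rho)=E\,v(\rho,\bar W),\qquad k\ge1 .
\end{equation}

For an absolute scale estimator we write $T(x)=\log\sigma_n(e^{x_1},\dots,e^{x_n})$. This function is symmetric and satisfies $T(x+\lambda\one)=T(x)+\lambda$, where $\one=(1,\dots,1)^T$.

\begin{applem}\label{lem:1}
Let $J_n\subset\{1,\dots,n\}$ be deterministic with $|J_n|=o(n)$. Let $\tau_n$ be a tight sequence such that $\tau_n$ is a function of $(U_i)_{i\in J_n}$, and let $t_n-\tau_n\to0$ in probability. Then, for every bounded continuous $f$,
\[
 Ef(G_n(t_n))-Ef\big(v(\rho,\tau_n)^{1/2}N\big)\to0 .
\]
\end{applem}

\begin{proof}
Fix $L>0$. The summands in \eqref{eq:entries} and their derivatives in $t$ are bounded by one. A centered sum of $j$ of them therefore has expected squared Sobolev norm $O(j)$ in $H^1[-L,L]$, a space that embeds compactly in $C[-L,L]$.

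It follows that the indices in $J_n$ contribute $o_P(1)$ to $\sqrt n\{S_n(t)-S(t)\}$, uniformly on $[-L,L]$. The remaining part is independent of $\tau_n$ and converges weakly in $C[-L,L]$ to a centered Gaussian process. The map $\gamma$ is smooth near $\{S(t):|t|\le L\}$ and equals $\rho$ on this set. So the delta method applies uniformly in $t$, and the limit of $G_n$ has variance \eqref{eq:v}. Now pass to subsequences along which $\tau_n$ converges in law, and use the continuous mapping theorem.
\end{proof}

The next lemma allows arbitrary dependence of $\hat t$ on the absolute values. It also rules out that very large values of $|\hat t|$ are harmless.

\begin{applem}\label{lem:2}
Let $\rho=0$, and let $\sigma$ be a sequence of absolute scale estimators with $\V=\V(\sigma,0)<\infty$. There is a universal constant $C$ such that, for every $L\ge1$,
\[
 \limsup_n\sup_RP(|\hat t|>L)\le C\V e^{-L},\qquad
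 \limsup_n\sup_RE\big[(1+\cosh\hat t\,)1_{\{|\hat t|\le L\}}\big]\le\V .
\]
\end{applem}

\begin{proof}
Condition on all $|X_i|$ and $|Y_i|$. Then $\hat t$ and the $W_i$ are fixed, and the $\eta_i$ are independent uniform signs. Put $\Sigma_1(t)=\sum_ia_i(t)$ and $\Sigma_2(t)=\sum_ia_i(t)\{1-a_i(t)\}$, so that $ns_{12}$ has conditional variance $\Sigma_2$.

By \eqref{eq:pop} and $a_i'=-2a_i(1-a_i)$, we have, in probability and uniformly for $|t|\le L$,
\[
 \Sigma_1/n\to(1+e^t)^{-1},\qquad \Sigma_2/n\to\tfrac12e^t(1+e^t)^{-2}.
\]
These limits involve only the $W_i$, whose law is free of $R$. By \eqref{eq:gamma} and the Berry--Esseen theorem, the conditional law of $G_n(t)$ approaches $N(0,1+\cosh t)$, uniformly for $|t|\le L$. Letting first $n$ and then $\Lambda$ tend to infinity in the definition of $\V$ gives the second assertion.

For the first, let $\ell=\lfloor\frac78\log n\rfloor$. Let $\mathcal E_n$ be the event that $\max_iW_i\le\frac98\log n$, that
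\[
 \#\{i:j\le W_i<j+1\}\ge cne^{-j},\qquad \#\{i:W_i\ge j\}\le Cne^{-j}\qquad(j=0,\dots,\ell),
\]
and that the same holds for the $-W_i$. For suitable $c$ and $C$, Chebyshev's inequality and a union bound give $P(\mathcal E_n^c)=O(n^{-1/8})$.

Suppose that $\mathcal E_n$ occurs. For $0\le t\le\ell$, the bound $a_i\le\min\{1,e^{2(W_i-t)}\}$ gives $\Sigma_1\le Cne^{-t}$. The indices with $\lfloor t\rfloor\le W_i<\lfloor t\rfloor+1$ give $\Sigma_2\ge cne^{-t}$. For $t>\ell$ we have $\Sigma_1(t)\le\Sigma_1(\ell)\le Cn^{1/8}$ and $1-a_i\ge cn^{-1/2}$, so $\Sigma_2\ge cn^{-1/2}\Sigma_1$. In both cases
\[
 n\Sigma_2/\Sigma_1^2\ge c\min(e^t,n^{3/8}).
\]
By the Paley--Zygmund inequality, $(ns_{12})^2\ge\Sigma_2/2$ with conditional probability at least $1/12$. Since $s_{22}^2+s_{12}^2\le1$, we then have
\[
 G_n(t)^2\ge\frac{ns_{12}^2}{s_{11}^2+s_{12}^2}
 \ge\frac12\min\Big(n,\frac{n\Sigma_2}{2\Sigma_1^2}\Big)\ge c\min(e^t,n^{3/8}).
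\]
Negative $t$ is treated by exchanging the coordinates. Hence, for $\Lambda\ge ce^L$ and large $n$,
\[
 E\min\{G_n(\hat t\,)^2,\Lambda\}\ge\tfrac1{12}ce^L\{P(|\hat t|>L)-P(\mathcal E_n^c)\}.\qedhere
\]
\end{proof}

\begin{applem}\label{lem:3}
For $M\in\mathbb N$ let $g_M:\R^k\to\R$ be measurable and symmetric. Suppose that
\[
 |g_M(x+y)-g_M(x)|\le B(1+|y|),\qquad \{g_M(M\one)-g_M(0)\}/M\to1,
\]
with $B$ independent of $x$, $y$ and $M$. Let $r=\xi\one+\zeta$, where $\xi$ and $\zeta$ are independent and uniform on $[0,M]$ and $[0,\sqrt M]^k$, respectively. Then, for every $y\in\R^k$,
\[
 f_M(y):=E\{g_M(r+y)-g_M(r)\}\to\bar y=(y_1+\dots+y_k)/k\qquad(M\to\infty).
\]
\end{applem}

\begin{proof}
The function $g_M(\cdot+y)-g_M(\cdot)$ is bounded uniformly in $M$, and the total variation distance between the laws of $r+y'$ and $r$ tends to zero. Thus $f_M(y+y')-f_M(y)-f_M(y')\to0$. The function $f_M$ is symmetric, and the cyclic shifts of $y$ sum to $k\bar y\one$. Therefore $kf_M(y)-f_M(k\bar y\one)\to0$. Finally,
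\[
 f_M(\lambda\one)=\frac1ME\int_0^\lambda\big\{g_M((M+x)\one+\zeta)-g_M(x\one+\zeta)\big\}\,dx\to\lambda,
\]
because the integrand equals $g_M(M\one)-g_M(0)+O(\sqrt M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
For $K>0$, let $\psi_K$ agree with $v(\rho,\cdot)$ on $[-K,K]$ and continue along the tangents outside. It is positive and convex, grows linearly, and increases to $v(\rho,\cdot)$ as $K\to\infty$. By \eqref{eq:vk}, it suffices for (I) and (II) to show $\V(\sigma,\rho)\ge E\psi_K(\bar W)$ for every $K$.

\medskip\noindent\emph{Part (I).} We may assume $\V=\V(\sigma,0)<\infty$. Let $p_n(L)=\sup_RP(|\hat t|>L)$.

\emph{The radii.} Given $r\in\R^k$ and $M\in\mathbb N$, let the $Z_i$ be independent spherical normal vectors. Their log standard deviations are $r_1,\dots,r_k$ for the first $k$ observations, $0$ for the next $m$, and $M$ for the last $m$. This is an instance of \eqref{eq:model} in which the two margins are independent and have the same law.

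Write the logarithms of the $|X_i|$ as $(r+u,\omega_1,M\one+\omega_2)$. All entries of $u$ and $\omega=(\omega_1,\omega_2)$ are iid, distributed as $\log|N|$. Define $u'$ and $\omega'$ in the same way from the $|Y_i|$, and put
\[
 T_M(x,\omega)=T(x,\omega_1,M\one+\omega_2).
\]
Then $u-u'=(W_1,\dots,W_k)$, and $\hat t=T_M(r+u,\omega)-T_M(r+u',\omega')$ is a difference of two iid variables.

\emph{The median of $T_M$.} Let $\mu(r)$ be the smallest median of $T_M(r+u,\omega)$. It is a measurable, symmetric function of $r$. The weak symmetrization inequality gives
\begin{equation}\label{eq:sym}
 P\{|T_M(r+u,\omega)-\mu(r)|>L\}\le2p_n(L).
\end{equation}
By Lemma~\ref{lem:2} there is an $L_0$ with $p_n(L_0)<1/8$ for all large $n$. There is also a $y_0>0$, depending only on $k$, such that the laws of $u+y$ and $u$ are within total variation distance $1/4$ for $|y|\le y_0$. For such $y$, the variable $T_M(r+y+u,\omega)$ lies within $L_0$ of $\mu(r)$ with probability greater than $1/2$. Hence $|\mu(r+y)-\mu(r)|\le L_0$. Chaining these steps gives
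\begin{equation}\label{eq:lip}
 |\mu(r+y)-\mu(r)|\le B(1+|y|)\qquad\text{for all }r,y,
\end{equation}
with $B$ independent of $M$ and of large $n$.

The two quantities
\[
 T_M(u,\omega)=T(u,\omega_1,M\one+\omega_2),\qquad
 T_M(M\one+u,\omega)-M=T(u,\omega_1-M\one,\omega_2)
\]
both arise from $T(u,\omega_1,\omega_2)$ by replacing $m$ entries. For fixed $n$ they are therefore bounded in $M$ for every outcome, and so are their medians:
\begin{equation}\label{eq:ends}
 \mu(0)=O(1),\qquad\mu(M\one)=M+O(1)\qquad(M\to\infty).
\end{equation}
This is the only use of resistance.

\emph{Truncation.} Fix $L\ge1$. Let $\tilde T(x,\omega)=T_M(x,\omega)$ if $|T_M(x,\omega)-\mu(x)|\le2L$, and let $\tilde T(x,\omega)=\mu(x)$ otherwise. Put $\tilde t=\tilde T(r+u,\omega)-\tilde T(r+u',\omega')$. By \eqref{eq:lip},
\[
 |\tilde t|\le4L+B(1+|u-u'|).
\]
Let $D=\{\tilde t=\hat t,\ |\hat t|\le L\}$. By \eqref{eq:sym}, \eqref{eq:lip}, Lemma~\ref{lem:2} and the exponential tails of $u$, we have for large $n$
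\[
 P(D^c)\le5p_n(L)+2P\{B(1+|u|)>L\}\le Ce^{-cL}.
\]
Here and below the constants do not depend on $L$, $r$, $M$ or $n$. On $D$ we use $\psi_K\le1+\cosh$ and Lemma~\ref{lem:2}. On $D^c$ we use the linear growth of $\psi_K$ and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:upper}
 \limsup_n\sup_{r,M}E\psi_K(\tilde t\,)\le\V+C_KLe^{-cL/2}.
\end{equation}

\emph{Averaging.} Fix a large $n$, and let $g_M(x)=E\tilde T(x,\omega)$. This function is symmetric and satisfies $|g_M-\mu|\le2L$. By \eqref{eq:lip} and \eqref{eq:ends}, Lemma~\ref{lem:3} applies. Draw $r$ as in that lemma, independently of everything else. Then $E(\tilde t\mid u,u')=f_M(u)-f_M(u')$, which tends to $\bar W$ as $M\to\infty$. Jensen's inequality and Fatou's lemma give
\[
 \sup_{r,M}E\psi_K(\tilde t\,)\ge\liminf_{M\to\infty}E\psi_K\{f_M(u)-f_M(u')\}\ge E\psi_K(\bar W).
\]
Combining this with \eqref{eq:upper} and letting $L\to\infty$ proves (I).

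\medskip\noindent\emph{Part (II).} For $x\in\R^k$ let
\[
 T_\infty(x)=\lim_{\beta\to\infty}\lim_{\alpha\to-\infty}T(x,\alpha\one,\beta\one),
\]
where the last two blocks have length $m$. The limits exist by monotonicity. They are finite by resistance, since $T(x,\alpha\one,0)\le T(x,\alpha\one,\beta\one)\le T(x,0,\beta\one)$ for $\alpha\le0\le\beta$. By monotonicity they do not change if fixed vectors are added to the last two blocks. The function $T_\infty$ is symmetric, monotone and translation equivariant, so $|T_\infty(x+y)-T_\infty(x)|\le\max_j|y_j|$.

Take deterministic log radii $(r,\alpha\one,\beta\one)$. For $i\le k$ put $u_i=\log(|X_i|/R_i)$ and $u_i'=\log(|Y_i|/R_i)$. In the iterated limit, $\hat t$ converges to
\[
 \tau_r=T_\infty(r+u)-T_\infty(r+u'),\qquad |\tau_r|\le W^*:=\max_{i\le k}|W_i| .
\]
The process $G_n$ is continuous and does not depend on the radii. Hence
\[
 \sup_RE\min\{G_n(\hat t\,)^2,\Lambda\}\ge\sup_rE\min\{G_n(\tau_r)^2,\Lambda\}
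 =\sup_rEw_\Lambda(\tau_r)+o(1),
\]
where $w_\Lambda(t)=E\min\{v(\rho,t)N^2,\Lambda\}$. The last step is Lemma~\ref{lem:1} with $J_n=\{1,\dots,k\}$, applied to arbitrary sequences $r=r(n)$. Moreover,
\[
 E\psi_K(\tau_r)-Ew_\Lambda(\tau_r)\le E\sup_{|t|\le W^*}\{\psi_K(t)-w_\Lambda(t)\}_+ .
\]
The right-hand side is free of $r$ and $n$, and it tends to zero as $\Lambda\to\infty$ by dominated convergence. Lemma~\ref{lem:3} with $g_M=T_\infty$ gives, as in part (I), $\sup_rE\psi_K(\tau_r)\ge E\psi_K(\bar W)$. This proves (II).

\medskip\noindent\emph{Part (III).} Let $T_0(x)=k^{-1}\sum_{j=m+1}^{n-m}x_{(j)}$, and define
\[
 T(x)=E\,T_0(x+n^2\zeta),\qquad\zeta\sim N_n(0,I).
\]
This function is symmetric, monotone and translation equivariant. Since $T-T_0$ is bounded, the associated scale estimator resists $m$ outliers. In view of (II), it remains to prove $\V(\sigma,\rho)\le v_k(\rho)$ for $k\ge2$. By conditioning, it suffices to consider an arbitrary sequence of deterministic radii.

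Almost everywhere, $\nabla T_0$ is a probability vector with entries at most $1/k$. The same is therefore true of $\nabla T$. Pinsker's inequality for shifted normal laws gives $\|\nabla T(x+y)-\nabla T(x)\|_1\le|y|/n^2$. Hence
\[
 |T(x+y)-T(x)-\nabla T(x)^Ty|\le\tfrac12n^{-3/2}\max_iy_i^2 .
\]
Let $q=\nabla T(\log R_1,\dots,\log R_n)$, and define $u_i$ and $u_i'$ as in part (II), now for all $i\le n$. They have finite second moments, so $\hat t=\sum_iq_iW_i+o_P(1)$.

The set $J_n=\{i:q_i>n^{-1/2}\}$ has at most $\sqrt n$ elements. The sum over its complement has mean zero and variance $O(n^{-1/2})$. Lemma~\ref{lem:1} thus applies with $\tau_n=\sum_{i\in J_n}q_iW_i$. Since $\log\varphi$ is convex and nonnegative with $\log\varphi(0)=0$,
\[
 E\cosh\tau_n=\prod_{i\in J_n}\varphi(q_i)\le\prod_{i\in J_n}\varphi(1/k)^{kq_i}\le\varphi(1/k)^k .
\]
Therefore $Ev(\rho,\tau_n)\le v_k(\rho)$, which proves (III).

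The minimax formula follows because $v_k(\rho)$ is largest at $\rho=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
If $n-2m_n$ does not tend to infinity, it equals some $k$ along a subsequence. Uniform convergence would give $\V(\sigma,0)=2<v_k(0)$ along that subsequence, contradicting Theorem~\ref{th:1}(I).

Now let $k=n-2m_n\to\infty$, and take deterministic log radii $r\in\R^n$. For \eqref{eq:tgm} we have $\hat t=T_0(r+u)-T_0(r+u')$, with $T_0$, $u$ and $u'$ as in the proof of Theorem~\ref{th:1}(III). The rows of $V^{1/2}$ are unit vectors. So each of $u$ and $u'$ has iid entries distributed as $\log\sin(\frac\pi2e^{-\xi})$, with $\xi$ standard exponential. This is a $1$-Lipschitz function of $\xi$, since $0\le x\cot x\le1$ on $(0,\pi/2]$.

Products of standard exponential laws satisfy $\operatorname{Var}f\le4E|\nabla f|^2$ (Bobkov and Ledoux, 1997). As $|\nabla T_0|^2=1/k$ almost everywhere, both terms of $\hat t$ have variance at most $4/k$. They have the same mean, so $E\hat t^{\,2}\le16/k$. Lemma~\ref{lem:1} with $\tau_n=0$ gives \eqref{eq:DV} along every sequence of deterministic radii. Conditioning extends this to random radii.
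\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Lemma~\ref{lem:1} with $J_n=\{1\}$ gives $G_n(W_1)\xrightarrow{d}v(\rho,W)^{1/2}N$, and the variance of the limit is $v_1(\rho)=\infty$. If the random index $I$ is independent of the $U_i$, then $G_n(W_I)$ has the same law as $G_n(W_1)$. It therefore suffices to approximate $\sqrt n(\hat\rho_{\sigma,n}-\rho)$ by such a variable.

Under $t_\nu(V)$, the variable $\nu\log R_i$ converges in law to a standard exponential variable as $\nu\to0$. For fixed $n$, the smallest radius and all ratios of consecutive ordered radii thus tend to infinity in probability.

\medskip\noindent\emph{Part (I).} Extend $\sigma_n$ continuously to $[0,\infty)^n$. Let $h\ge1$ be the smallest integer such that $\sigma_n$ vanishes at the vector with $h$ zeros and $n-h$ ones. By monotonicity and homogeneity, $\sigma_n$ vanishes at every vector with $h$ zeros.

Consider $\sigma_n(0,\dots,0,1,y)$, with $h-1$ zeros and $y\in[1,\infty)^{n-h}$. It is positive by the minimality of $h$, nondecreasing in $y$, and bounded by the Lipschitz constant. It therefore tends to some $\kappa\in(0,\infty)$ as $\min_jy_j\to\infty$. Using Lipschitz continuity in the first $h-1$ arguments, we conclude that $\sigma_n(x)/x_{(h)}\to\kappa$ when all ratios $x_{(j+1)}/x_{(j)}$ tend to infinity.

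Let $I$ be the index of the $h$th smallest radius. For fixed $n$ it follows that $\hat t-W_I\to0$ in probability as $\nu\to0$. Since $G_n$ is continuous, we can choose $\nu_n\to0$ with $G_n(\hat t\,)-G_n(W_I)\to0$ in probability.

\medskip\noindent\emph{Part (II).} Let $\mathcal N$ be the set of indices drawn from the normal component. We may condition on $\mathcal N$ and assume $n/5\le|\mathcal N|\le n/3$. Let $h=\lfloor n/2\rfloor+1$, and let $I$ be the index of the $(h-|\mathcal N|)$th smallest radius outside $\mathcal N$.

Fix $n$ and let $\nu\to0$. Exactly $\binom{h-1}2$ of the distances $|X_i-X_j|$ are then $o_P(|X_I|)$, the next $h-1$ equal $|X_I|(1+o_P(1))$, and all others are of larger order. So $Q_n$ is asymptotically a constant times $|X_I|$, and likewise for the second margin. We can therefore choose $\nu_n\to0$ such that
\begin{equation}\label{eq:far}
 \hat t-W_I=o_P(n^{-1/2}),\qquad\min_{i\notin\mathcal N}R_i\to\infty\ \text{ in probability}.
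\end{equation}

It remains to show that the centering is negligible. We use two known facts for iid observations $Z_1^*,\dots,Z_j^*$ from a fixed, centered, nonsingular bivariate normal law. Uniformly for $y$ in bounded sets,
\begin{align}
 \sum_i\big(|Z_i^*-y/\sqrt j|-|Z_i^*|\big)&=-j^{-1/2}y^T\sum_is(Z_i^*)+\tfrac12y^TAy+o_P(1),\label{eq:laq}\\
 \sum_i\big\{ss^T(Z_i^*-y/\sqrt j)-ss^T(Z_i^*)\big\}&=o_P(\sqrt j),\label{eq:dvt}
\end{align}
where $A$ is positive definite and $ss^T(z)=s(z)s(z)^T$. For \eqref{eq:laq} see M\"ott\"onen, Nordhausen and Oja (2010). Statement \eqref{eq:dvt} is proved for an arbitrary random $y=O_P(1)$, which gives the uniformity, in D\"urre, Vogel and Tyler (2014, proof of Theorem 2 and closing remark (I) of Section 2).

Let $D_t=\operatorname{diag}(1,e^t)$. The variable $W_I$ has the law of $W$ and is independent of the normal observations. By conditioning on $W_I$ and dominated convergence, both facts apply to the points $D_{W_I}Z_i$, $i\in\mathcal N$.

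In the original coordinates, the estimated center $\hat z$ minimizes the convex function $\Gamma_{\hat t}$, where
\[
 \Gamma_t(z)=\sum_i\{|D_t(Z_i-z)|-|D_tZ_i|\}.
\]
For $t$ in a compact set, $|\partial_t\Gamma_t(z)|\le Cn|z|$. By \eqref{eq:far}, $\Gamma_{\hat t}(y/\sqrt n)=\Gamma_{W_I}(y/\sqrt n)+o_P(1)$ uniformly for bounded $y$. Apply \eqref{eq:laq} to the terms with $i\in\mathcal N$, and the inequality $|x-z|-|x|\ge-z^Ts(x)$ to the others. Since $\sum_is(D_{W_I}Z_i)=O_P(\sqrt n)$, we obtain, uniformly for bounded $y$,
\[
 \Gamma_{\hat t}(y/\sqrt n)\ge c(W_I)|y|^2-O_P(1)|y|-o_P(1),
\]
where $c(W_I)>0$ and the $O_P(1)$ term does not depend on $y$. As $\Gamma_{\hat t}(0)=0$, convexity gives $\hat z=O_P(n^{-1/2})$.

In the SSCM of the points $D_{\hat t}(Z_i-\hat z)$, replacing $\hat t$ by $W_I$ causes a change of order $|\hat t-W_I|=o_P(n^{-1/2})$. Replacing $\hat z$ by $0$ then causes a further change of order $o_P(n^{-1/2})$. This follows from \eqref{eq:dvt} for $i\in\mathcal N$ and from \eqref{eq:far} for the other indices. The SSCM thus equals $S_n(W_I)+o_P(n^{-1/2})$. Smoothness of $\gamma$ gives $\sqrt n(\hat\rho_{\sigma,n}-\rho)=G_n(W_I)+o_P(1)$.
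\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
Let $F_t$ be the law of $(X,e^tY)$, and let $f_t$ be the density of $e^tX$. The margins of $F_t$ have densities $f_0$ and $f_t$. The sign of $\rho_\sigma$ is that of the off-diagonal entry of the SSCM after standardization.

\medskip\noindent\emph{Part (I), upper bound.} Let $H_1$ be the product measure of total mass $d(t)$ whose margins have densities $(f_t-f_0)_+$ and $(f_0-f_t)_+$. Let $H_2$ put mass $b(t)/2$ on each of the points $\pm(1,-1)$.

The measure $F_t+H_1+H_2$ is centrally symmetric, and its two margins coincide. Every scale functional therefore gives the same value for both margins, and the standardization does not change the spatial signs. The three components contribute $b(t)/2$, $0$ and $-b(t)/2$ to the off-diagonal entry, by \eqref{eq:pop} and the symmetry of $H_1$. Hence $\rho_\sigma=0$. Multiplying the second coordinate by $e^{-t}$ leaves $\rho_\sigma$ unchanged and gives a contamination of $F$ with odds $d(t)+b(t)$.

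\medskip\noindent\emph{Part (I), lower bound.} Let $\delta_0$ be the left-hand side, let $0<\delta<\delta_0$, and define $t_0\ge0$ by $b(t_0)=\delta_0$. For a univariate distribution $P_1$, let
\[
 \mathcal T(P_1)=\{\tau:\ (1+\delta)P_1\ge\mathcal L(e^\tau X)\}.
\]
If $\tau,\tau'\in\mathcal T(P_1)$, then $\int\max(f_\tau,f_{\tau'})\le1+\delta$, that is, $d(|\tau-\tau'|)\le\delta$. The definition of $\delta_0$ then forces $b(|\tau-\tau'|)\ge\delta_0$, so $|\tau-\tau'|\le t_0$.

Let $\log\sigma(P_1)$ be the average of the infimum and supremum of $\mathcal T(P_1)$. If this set is empty, let $\sigma(P_1)$ be the lower median of the nonzero absolute values. This defines a scale functional.

Under contamination with odds at most $\delta$, the sets $\mathcal T$ of both margins contain $0$. The logarithm of the ratio of the two scales is thus at most $t_0$ in absolute value. After standardization, $F$ contributes at least $b(t_0)/2$ to the off-diagonal entry, and the contamination contributes at least $-\delta/2$. The sum is positive, so $\delta^*(\sigma,F)\ge\delta$.

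\medskip\noindent\emph{Part (II).} Under $t_\nu(V)$, the variable $\log|X|$ has the unimodal density
\[
 p(x)=\kappa_\nu e^x(1+e^{2x})^{-(\nu+1)/2},\qquad
 \kappa_\nu=\frac{2\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}\sim\nu .
\]
Hence $d(t)\le\frac t2\int|p'|=t\max p\le\kappa_\nu t$. Put $\ell=\log(1/\nu)$. Taking $t=\ell$ in the upper bound of (I) gives $(1+o(1))\nu\ell$.

Uniformly on $[\ell,2\ell]$ we have $p=(1+o(1))\nu$. Comparing distribution functions gives
\[
 d(t)\ge P(\ell<\log|X|\le\ell+t)\ge(1-o(1))\,\nu\min(t,\ell).
\]
Fix $\varepsilon\in(0,1)$. For $t\ge(1-\varepsilon)\ell$, the last bound is at least $(1-\varepsilon-o(1))\nu\ell$. For smaller $t$ we have $b(t)\ge c\nu^{1-\varepsilon}$, which exceeds $\nu\ell$ for small $\nu$. The lower bound of (I) now proves (II).

\medskip\noindent\emph{Part (III).} Let $F=t_\nu(V)$, and let $H_3$ be $\varepsilon/2$ times the law of $(X,-\lambda X)$, where $\lambda>1$. As above, the margins of $F_t+H_3$ can be made equal by adding a centrally symmetric product measure. Its mass is at most $d(t)+\frac\varepsilon2d(\log\lambda)$, which tends to zero as $\nu\to0$.

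For every $\sigma$, the resulting value of $\rho_\sigma$ is the same, and as $\nu\to0$ it tends to the cosine of the angle between the columns of
\[
 S(t)+\tfrac\varepsilon2zz^T,\qquad z=(1,-\lambda)^T/\sqrt{1+\lambda^2}.
\]
As $t\to\infty$ we have $S(t)\to\operatorname{diag}(0,1)$, so the direction of the first column tends to $z$. If then $\lambda\to\infty$, the directions of the two columns tend to $(0,-1)^T$ and $(0,1)^T$. Choosing $\lambda$ large, then $t$ large, then $\nu$ small, and undoing the factor $e^t$ proves (III).

All contaminated distributions used for the upper bounds and for (III) are centrally symmetric. This proves the last assertion.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Archakov, I. (2026). A robust similarity estimator. arXiv:2601.12198.
\item Bobkov, S. and Ledoux, M. (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107, 383--400.
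\item Cap\'era\`a, P. and Garralda Guillem, A. I. (1997). Taux de r\'esistance des tests de rang d'ind\'ependance. \emph{Canad. J. Statist.} 25, 113--124.
\item Davies, P. L. and Gather, U. (2005). Breakdown and groups. \emph{Ann. Statist.} 33, 977--1035.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
\item D\"urre, A., Fried, R. and Vogel, D. (2017). The spatial sign covariance matrix and its application for robust correlation estimation. \emph{Austrian J. Statist.} 46, 13--22.
\item D\"urre, A. and Vogel, D. (2016). Asymptotics of the two-stage spatial sign correlation. \emph{J. Multivariate Anal.} 144, 54--67. arXiv:1506.02578.
\item D\"urre, A., Vogel, D. and Fried, R. (2015). Spatial sign correlation. \emph{J. Multivariate Anal.} 135, 89--105.
\item D\"urre, A., Vogel, D. and Tyler, D. E. (2014). The spatial sign covariance matrix with unknown location. \emph{J. Multivariate Anal.} 130, 107--117.
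\item Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 53--73.
\item He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Li, P., Hastie, T. J. and Church, K. W. (2007). Nonlinear estimators and tail bounds for dimension reduction in $l_1$ using Cauchy random projections. \emph{J. Mach. Learn. Res.} 8, 2497--2532.
\item M\"ott\"onen, J., Nordhausen, K. and Oja, H. (2010). Asymptotic theory of the spatial median. \emph{IMS Collections} 7, 182--193.
\item Raymaekers, J. and Rousseeuw, P. J. (2021). Fast robust correlation for high-dimensional data. \emph{Technometrics} 63, 184--198.
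\item Rousseeuw, P. J. and Croux, C. (1993). Alternatives to the median absolute deviation. \emph{J. Amer. Statist. Assoc.} 88, 1273--1283.
\item Tyler, D. E. (1987). A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 234--251.
\end{list}
}

\end{document}
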